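\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
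\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\Wout}{W_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bfseries Condensation of Attention Heads\\ under Noisy Cross-Entropy Training with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study one causal multi-head self-attention layer in the mean-field scaling. Its query, key, value and output matrices are all trained on the cross-entropy loss by Langevin dynamics with weight decay. For every distribution of bounded tokens and every initial law with finite entropy and moments, we prove that the law of the heads and the predictor both converge under the infinite-head dynamics. Our main result is that the limiting predictor need not be the predictor of the limiting law. Suppose that positions can be read linearly from the tokens, that the head dimension is at least the token dimension, and that attention achieves a smaller regularized risk than uniform averaging. Then, at every sufficiently low positive temperature, the limiting law computes only uniform averaging, up to an error proportional to the temperature. The rest of the predictor is carried by a vanishing fraction of the heads. In this phase the free energy has no minimizer, there is no stationary measure of finite free energy, and the free energy cannot converge exponentially fast. For finitely supported data we also prove that condensation is absent at high temperature, and that in the low-temperature equilibrium of the $N$-head layer the condensate is carried by a number of heads bounded independently of $N$. The main tool is a Harnack inequality for softmax attention.
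\end{abstract}

\section{Introduction}

The heads of a trained Transformer \cite{Vaswani} do not share the work equally. In experiments, a few specialized heads account for much of the performance and many others can be removed \cite{Voita,Michel}. Mean-field theory starts from a different picture. Each of $N$ heads is a particle with weight $1/N$, no single head matters, and the layer is described by the law of a typical head. This paper shows that, for noisy training with weight decay, the first picture emerges from the second through a phase transition.

The mean-field description was developed for two-layer networks \cite{MMN,CB}. Huan and Yuan \cite{HY} adapted it to a causal attention layer with cross-entropy loss. Assuming that the heads stay in a compact set, they showed that the noiseless flow approaches the stationary set, and they derived rates from a Kurdyka--{\L}ojasiewicz inequality. They left open when such assumptions hold and when the limit is optimal. Petit, Poon and Peyr\'e \cite{PPP} obtain optimality for heads with a merged score matrix, under further hypotheses and provided that the flow converges in $W_2$. The standard route to an unconditional result is to add weight decay and noise. For networks with bounded features, this gives convergence to a Gibbs measure that minimizes a free energy \cite{MMN,HRSS,NWS,Chizat}. Herty and Liu \cite{HL} prove such a result for attention under a log-Sobolev condition, and \cite{Sun} studies noisy training of a fixed number of heads through Poincar\'e inequalities. For two-layer networks with trainable outer weights, the usual hypotheses of this theory are known to be problematic \cite{WMC}.

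We keep the architecture of \cite{HY}, in which a head is $\omega=(W_Q,W_K,W_V,W_O)$ and a law $\rho$ on heads produces logits $z^\rho$. With weight decay $\lambda>0$ and temperature $1/\beta>0$, the infinite-head dynamics is
\begin{equation}\label{eq:pde}
\partial_t\rho_t=\nabla\cdot\Bigl(\rho_t\bigl(\nabla_\omega\Phi(\omega;\rho_t)+\lambda\omega\bigr)\Bigr)+\beta^{-1}\nabla\cdot\nabla\rho_t,
\end{equation}
where $\Phi$ is the first variation of the risk. We prove three groups of results.

First, we determine the long-time behavior of \eqref{eq:pde} for every distribution of bounded tokens, with no compactness or landscape assumption. There is a pair $(\rho_\ast,z_\ast)$ such that $\rho_t\to\rho_\ast$ in $W_1$ and $z^{\rho_t}\to z_\ast$, from every initial law with finite entropy and moments (Theorem~\ref{thm:convergence}). This pair is also the limit of every minimizing sequence of the free energy. The risk of $z_\ast$ tends to the optimal risk as $\lambda\to0$, uniformly in the temperature (Theorem~\ref{thm:static}).

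Second, we show that $z_\ast$ can differ from $z^{\rho_\ast}$. We call the difference the \emph{condensate}. Assume that positions can be read linearly from the tokens and that the head dimension is at least the token dimension. At low temperature, $z^{\rho_\ast}$ is then within $O(1/(\beta\lambda^2))$ of a predictor that uses only uniform attention. The condensate is nonzero at all sufficiently low temperatures whenever attention improves the regularized risk (Theorem~\ref{thm:condensation}). In that case the limit $\rho_\ast$ is not stationary, no trajectory has a $W_2$-limit point, and the usual log-Sobolev and Kurdyka--{\L}ojasiewicz rates are false (Corollary~\ref{cor:nostationary}). For finitely supported data the condensate vanishes at high temperature (Theorem~\ref{thm:high}).

Third, we locate the condensate in a finite layer. Under the same architectural assumptions, for finitely supported data and at low temperature, there is an integer $k$ independent of $N$ such that, in equilibrium, the $k$ largest heads asymptotically carry the whole condensate. Setting $W_Q=W_K=0$ in all the other $N-k$ heads changes the logits by only $O(1/(\beta\lambda^2))+o(1)$ (Theorem~\ref{thm:finite}).

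The mechanism is analogous to Bose--Einstein condensation and to condensation in the spherical model \cite{BK} and in zero-range processes \cite{GSS,AL}: the thermal bulk has a finite capacity, and the excess goes to a few particles. Condensation of hidden units in Bayesian networks has recently been studied by statistical-physics methods, in the standard scaling with sample size proportional to the width \cite{TwoFluid}. The new ingredient here is a bound on the capacity of the bulk that is uniform over data distributions. It follows from a Harnack inequality that compares a softmax head with the same head after its scores are halved (Lemma~\ref{lem:harnack}).

As in \cite{HY}, the model has one layer, a fixed vocabulary projection, and no normalization or feed-forward block. Our results concern continuous-time training with $\lambda>0$ and $\beta<\infty$.

\section{Notation and model}

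\subsection{Basic notation}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\preceq$ for the order on symmetric matrices, $\calL(\cdot)$ for the law of a random variable, and $\calP_2$ for the probability measures with finite second moment. A measure and its Lebesgue density are denoted by the same symbol. The relative entropy $H(\mu|\nu)$ satisfies the Gibbs variational principle
\begin{equation}\label{eq:gibbs-vp}
\log\int e^f\dd\nu=\sup_\mu\Bigl\{\int f\dd\mu-H(\mu|\nu)\Bigr\}.
\end{equation}
Positive constants $c,C$ may change from line to line and never depend on the number of heads.

\subsection{Single-head attention feature map}

A data point consists of tokens $X=(x_1,\ldots,x_L)$ in $\R^{d_x}$ and one-hot labels $Y_1,\ldots,Y_L\in\R^{d_v}$. We split the parameter of a head as $\omega=(\theta,u)$, where
\[
\theta=(W_Q,W_K)\in(\R^{d_x\times d_k})^2,\qquad
u=\begin{pmatrix}W_V\\ W_O^\top\end{pmatrix}\in\R^{2d_x\times d_k}.
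\]
Both $\theta$ and $u$ have dimension $2p$, where $p=d_xd_k$. For $j\le l$, the scores and the attended token are
\[
s_{lj}(X;\theta)=\frac{x_l^\top W_QW_K^\top x_j}{\sqrt{d_k}},\qquad
m_l(X;\theta)=\sum_{j\le l}\softmax_j(s_{l1},\ldots,s_{ll})\,x_j .
\]
With a fixed matrix $\Wout\in\R^{d_x\times d_v}$, the logit feature is
\[
\psi_l(X;\omega)=(W_VW_O\Wout)^\top m_l(X;\theta).
\]
We assume $\Wout\mathbf 1=0$, since centering the logits changes neither the risk nor the dynamics. The largest score gap of a head is
\[
\Delta(\theta)=\operatorname*{ess\,sup}_X\ \max_{i,j\le l\le L}|s_{li}(X;\theta)-s_{lj}(X;\theta)|.
\]

\subsection{Cross-entropy risk and free energy}

Let $\bbH$ be the Hilbert space of fields $z=(z_l(X,Y))_{l\le L}$ with values in $\mathbf 1^\perp\subset\R^{d_v}$ and norm $\norm z^2=\E\frac1L\sum_l|z_l|^2$. Define
\[
R(z)=-\E\frac1L\sum_{l=1}^LY_l^\top\log\softmax(z_l),\qquad
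z^\rho=\int\psi(\omega)\rho(\mathrm d\omega),\qquad \calE(\rho)=R(z^\rho).
\]
The residual $\nabla R(z)=\softmax(z)-Y$ has norm at most $\sqrt2$ and is $\frac12$-Lipschitz. The functional $R$ is convex, and it is strongly convex on each set $\{\norm z_\infty\le M\}$.

Let $\gamma=N(0,(\beta\lambda)^{-1}I_{4p})$. The free energy is
\[
\calF(\rho)=\calE(\rho)+\beta^{-1}H(\rho|\gamma),\qquad \calF_\ast=\inf_{\calP_2}\calF\le\calF(\gamma)=\log d_v .
\]
Taking $f=(1-\eta)\beta\lambda|\omega|^2/2$ in \eqref{eq:gibbs-vp} gives
\begin{equation}\label{eq:moment}
\beta^{-1}H(\rho|\gamma)\ge(1-\eta)\frac\lambda2\int|\omega|^2\dd\rho-\frac{2p}{\beta}\log\frac1\eta,\qquad 0<\eta<1.
\end{equation}

Let $\rho^\circ$ be the image of $\rho$ under $(\theta,u)\mapsto(0,u)$. All heads of $\rho^\circ$ attend uniformly, so $z^{\rho^\circ}_l$ is a fixed linear function of $l^{-1}\sum_{j\le l}x_j$. The optimal regularized risks with trainable and with uniform attention are
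\[
\calE_\lambda=\inf_{\rho\in\calP_2}\Bigl\{\calE(\rho)+\frac\lambda2\int|u|^2\dd\rho\Bigr\},\qquad
\calE^\circ_\lambda=\inf_{\rho\in\calP_2}\Bigl\{\calE(\rho^\circ)+\frac\lambda2\int|u|^2\dd\rho\Bigr\}.
\]
We have $\calE_\lambda\le\calE_\lambda^\circ$, and $\calE_\lambda\downarrow\inf\calE$ as $\lambda\downarrow0$.

\subsection{First variation}

The first variation of $\calE$ is $\Phi(\omega;\rho)=\inner{\nabla R(z^\rho)}{\psi(\omega)}$. For $r\in\bbH$, set
\[
G_r(\theta)=\E\frac1L\sum_{l=1}^Lm_l(X;\theta)(\Wout r_l)^\top,\qquad
P_r(\theta)=\begin{pmatrix}\lambda I&G_r(\theta)\\G_r(\theta)^\top&\lambda I\end{pmatrix}.
\]
The matrix $P_r(\theta)$ is an affine function of the field $m(\theta)$. Define
\begin{equation}\label{eq:potential}
q_r(\omega)=\inner r{\psi(\omega)}+\frac\lambda2|u|^2=\frac12\tr\bigl(u^\top P_r(\theta)u\bigr),\qquad
U_r(\omega)=q_r(\omega)+\frac\lambda2|\theta|^2 .
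\end{equation}
The drift in \eqref{eq:pde} is $-\nabla U_r$ with $r=\nabla R(z^{\rho_t})$.

\section{Assumptions}

The first assumption is in force throughout the paper. The second is used only where stated.

\begin{assumption}[Bounded tokens]\label{ass:bounded}
Almost surely, $|x_l|\le B_x$ for all $l$.
\end{assumption}

\begin{assumption}[Readable positions and full-rank scores]\label{ass:position}
We have $d_k\ge d_x$, and there is a matrix $E\in\R^{L\times d_x}$ such that, almost surely, $Ex_l$ is the $l$-th standard basis vector for every $l$.
\end{assumption}

\begin{remark}
The matrix $E$ exists if $x_l$ is the sum of a content vector and a positional vector, and the positional vectors are linearly independent modulo the span of the contents. The joint law of the contents and the labels is otherwise arbitrary, and may be discrete or continuous.
\end{remark}

We call a constant \emph{structural} if it depends only on $L,d_x,d_k,d_v,B_x$ and $\Wout$.

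\begin{lemma}[Growth of attention features]\label{lem:growth}
With a structural constant $C$,
\begin{gather*}
\norm{\psi(\omega)}_\infty+\norm{\omega\cdot\nabla\psi(\omega)}_\infty\le C|u|^2,\qquad
\norm{\nabla\psi(\omega)}_\infty\le C(1+|\omega|^3),\\
\norm{m(\theta)-m(0)}_\infty\le C\Delta(\theta),\qquad \Delta(\theta)\le C|\theta|^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Only the bound on $\omega\cdot\nabla\psi$ needs comment. We have $u\cdot\nabla_u\psi=2\psi$. The scores are $2$-homogeneous in $\theta$. If $a_j$ are the attention weights at position $l$, it follows that
$\theta\cdot\nabla_\theta m_l=2\sum_ja_j\log a_j\,(x_j-m_l)$. This vector has norm at most $4B_x\log L$.
\end{proof}

\begin{lemma}[Gibbs measures]\label{lem:gibbs}
Suppose that $e^{-\beta U_r}$ is integrable. Then $P_r\succ0$ almost everywhere and $P_r\succeq0$ everywhere. Under the probability measure proportional to $e^{-\beta U_r}$, the density of $\theta$ is proportional to
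\[
(\det P_r(\theta))^{-d_k/2}e^{-\beta\lambda|\theta|^2/2}.
\]
Given $\theta$, the columns of $u$ are independent with law $N(0,(\beta P_r(\theta))^{-1})$. In particular, $2\beta q_r$ is chi-square with $2p$ degrees of freedom, and $q_r$ has mean $p/\beta$.
\end{lemma}

\begin{proof}
Integrate first in $u$, using \eqref{eq:potential}. The bound $P_r\succeq0$ extends to every $\theta$ by continuity.
\end{proof}

\section{Static mean-field equilibrium}

The features grow as fast as the weight-decay penalty. The logits are therefore not weakly continuous on sublevel sets of $\calF$, and we must keep track of the law and the logits separately.

\begin{theorem}[Equilibrium law and equilibrium predictor]\label{thm:static}
For all $\beta,\lambda>0$ there are a bounded field $z_\ast\in\bbH$ and a measure $\rho_\ast\in\calP_2$ with the following properties. Write $r_\ast=\nabla R(z_\ast)$ and $D(z)=R(z)-R(z_\ast)-\inner{r_\ast}{z-z_\ast}\ge0$.
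\begin{enumerate}
\item We have $\rho_\ast\propto e^{-\beta U_{r_\ast}}$. Whenever $\calF(\rho)<\infty$,
\begin{equation}\label{eq:pythagoras}
\calF(\rho)-\calF_\ast=D(z^\rho)+\beta^{-1}H(\rho|\rho_\ast).
\end{equation}
\item If $\calF(\mu_n)\to\calF_\ast$, then $\mu_n\to\rho_\ast$ in total variation, $z^{\mu_n}\to z_\ast$, and $\int q_{r_\ast}\dd\mu_n\to p/\beta$.
\item We have $R(z_\ast)+\beta^{-1}H(\rho_\ast|\gamma)\le\calF_\ast\le\calE_\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to information projections]
The measure $\rho_\ast$ is an analogue of Csisz\'ar's generalized $I$-projection \cite{Csiszar}, which attracts all minimizing sequences but need not be a minimizer. The quantity $D(z)$ is the mean relative entropy of the predictions $\softmax(z_\ast)$ with respect to $\softmax(z)$.
\end{remark}

\begin{proof}
Let $\calF(\mu_n)\to\calF_\ast$ and put $h(\mu)=\beta^{-1}H(\mu|\gamma)$. By \eqref{eq:moment}, the second moments of $\mu_n$ are bounded, and hence so is $\norm{z^{\mu_n}}_\infty$. Strong convexity gives
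\[
\calF_\ast\le\calF\bigl(\tfrac12(\mu_n+\mu_{n'})\bigr)\le\tfrac12\calF(\mu_n)+\tfrac12\calF(\mu_{n'})-c\norm{z^{\mu_n}-z^{\mu_{n'}}}^2 .
\]
Thus $z^{\mu_n}$ converges to a bounded field $z_\ast$. Interlacing two minimizing sequences shows that $z_\ast$ does not depend on the sequence. Also $h(\mu_n)\to h_\ast:=\calF_\ast-R(z_\ast)$.

Suppose that $h(\mu)<\infty$. Evaluate $\calF$ at $(1-s)\mu_n+s\mu$, use the convexity of $h$, and let $n\to\infty$. This gives
\[
\calF_\ast\le R\bigl((1-s)z_\ast+sz^\mu\bigr)+(1-s)h_\ast+sh(\mu),\qquad 0\le s\le1,
\]
with equality at $s=0$. Differentiating there yields $\inner{r_\ast}{z^\mu}+h(\mu)\ge\inner{r_\ast}{z_\ast}+h_\ast$, and equality is approached along $\mu=\mu_n$. By \eqref{eq:gibbs-vp},
\[
-\beta^{-1}\log\int e^{-\beta\inner{r_\ast}{\psi}}\dd\gamma=\inner{r_\ast}{z_\ast}+h_\ast .
\]
The integral is therefore finite, and $\rho_\ast\propto e^{-\beta\inner{r_\ast}\psi}\gamma$ is well defined. If $h(\rho)<\infty$, then
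$\beta^{-1}H(\rho|\rho_\ast)=h(\rho)-h_\ast+\inner{r_\ast}{z^\rho-z_\ast}$, which is \eqref{eq:pythagoras}.

It follows that $H(\mu_n|\rho_\ast)\to0$, so $\mu_n\to\rho_\ast$ in total variation. By Lemma~\ref{lem:gibbs}, $e^{\pm sq_{r_\ast}}$ is $\rho_\ast$-integrable for small $s>0$. Apply \eqref{eq:gibbs-vp} with $f=\pm sq_{r_\ast}$, let $n\to\infty$, and then let $s\downarrow0$. This gives $\int q_{r_\ast}\dd\mu_n\to p/\beta$. Lower semicontinuity gives $h(\rho_\ast)\le h_\ast$. Hence $\rho_\ast\in\calP_2$, and the first inequality of statement 3 holds.

For the second inequality, fix $\nu\in\calP_2$. Take independent $(\theta,u)\sim\nu$ and $(\xi,\xi')\sim\gamma$, and set
\[
\nu_\varepsilon=(1-\varepsilon)\gamma+\varepsilon\,\calL\bigl(\theta+\varepsilon\xi,\ \varepsilon^{-1/2}u+\xi'\bigr).
\]
Since $\psi$ is bilinear in $(W_V,W_O)$, we have $z^{\nu_\varepsilon}=\E\,\psi(\theta+\varepsilon\xi,u)\to z^\nu$. Convexity and the formula for the relative entropy of two Gaussians give
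$h(\nu_\varepsilon)\le\frac\lambda2\int|u|^2\dd\nu+O(\varepsilon\log(1/\varepsilon))$. Let $\varepsilon\downarrow0$ and minimize over $\nu$.
\end{proof}

From now on we write $P_\ast,q_\ast,U_\ast$ for $P_{r_\ast},q_{r_\ast},U_{r_\ast}$.

\begin{definition}[Condensate]
The \emph{condensate} is $c_\ast=z_\ast-z^{\rho_\ast}$. We say that the heads \emph{condense} if $c_\ast\ne0$.
\end{definition}

\section{Long-time behavior of the limiting PDE}

\subsection{Well-posedness and energy dissipation}

A solution of \eqref{eq:pde} means the curve $\rho_t=\calL(\omega_t)\in\calP_2$ of a solution of
\begin{equation}\label{eq:sde}
\mathrm d\omega_t=-\nabla U_{r_t}(\omega_t)\dd t+\sqrt{2/\beta}\dd B_t,\qquad r_t=\nabla R(z^{\rho_t}).
\end{equation}
For $\rho\in W^{1,1}_{\mathrm{loc}}$ define the dissipation
\[
\calI(\rho)=\int|\xi|^2\dd\rho,\qquad \xi=\nabla U_{\nabla R(z^\rho)}+\beta^{-1}\nabla\log\rho,
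\]
and otherwise set $\calI(\rho)=\infty$. A measure of finite free energy is called \emph{stationary} if $\calI(\rho)=0$.

\begin{proposition}[Energy dissipation]\label{prop:wellposed}
Suppose that $\rho_0$ has finite moments of all orders and that $\calF(\rho_0)<\infty$. Then \eqref{eq:pde} has a unique solution. For $0\le s\le t$,
\begin{equation}\label{eq:dissipation}
\calF(\rho_s)-\calF(\rho_t)=\int_s^t\calI(\rho_\tau)\dd\tau,\qquad
W_2(\rho_s,\rho_t)^2\le(t-s)\bigl(\calF(\rho_s)-\calF(\rho_t)\bigr).
\end{equation}
\end{proposition}

\begin{proof}
Fix $T$ and a measurable path $r:[0,T]\to\bbH$ with $\norm{r_t}\le\sqrt2$. The drift $-\nabla U_{r_t}$ is locally Lipschitz, and $-\omega\cdot\nabla U_{r_t}\le C|\omega|^2$ by Lemma~\ref{lem:growth}. The SDE with this prescribed path therefore has a unique global solution. All moments of its law $\rho^r_t$ are bounded on $[0,T]$, uniformly in $r$. Girsanov's theorem, localized on balls, gives
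\[
H(\rho^r_t|\rho^{r'}_t)\le\frac\beta4\int_0^t\!\!\int|\nabla U_{r_s}-\nabla U_{r'_s}|^2\dd\rho_s^r\dd s\le C_T\int_0^t\norm{r_s-r'_s}^2\dd s.
\]
The Cauchy--Schwarz inequality and the bound $\int(\sqrt\mu-\sqrt\nu)^2\le H(\mu|\nu)$ give
$\norm{z^\mu-z^\nu}^2\le CH(\mu|\nu)\int|u|^4\dd(\mu+\nu)$. Hence an iterate of the map $r\mapsto(\nabla R(z^{\rho_t^r}))_{t\le T}$ is a contraction in the supremum norm. This proves existence and uniqueness.

The drift is in $L^2(\rho_t\dd t)$, the second moments are bounded on $[0,T]$, and the initial entropy is finite. Under these conditions $\int_0^T\!\int|\nabla\rho_t|^2/\rho_t<\infty$ for every $T$, by \cite[Theorem 7.4.1]{BKRS}. Thus $\rho_t$ solves the continuity equation with velocity $-\xi_t\in L^2(\rho_t\dd t)$. Its $W_2$-speed is then at most $\calI(\rho_t)^{1/2}$, and the chain rule for the entropy applies \cite[Theorem 8.3.1 and Sections 10.1, 10.4]{AGS}. The other terms of $\calF$ can be differentiated because all moments are locally bounded. This gives \eqref{eq:dissipation}.
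\end{proof}

\subsection{Global convergence}

\begin{theorem}[Convergence of the law and of the predictor]\label{thm:convergence}
For all $\beta,\lambda>0$ and every $\rho_0$ as in Proposition~\ref{prop:wellposed},
\[
W_1(\rho_t,\rho_\ast)\to0,\qquad \norm{z^{\rho_t}-z_\ast}\to0\qquad\text{as }t\to\infty.
\]
In particular, $\calE(\rho_t)\to R(z_\ast)\le\calE_\lambda$.
\end{theorem}

\begin{remark}[Comparison with log-Sobolev arguments]
The proofs in \cite{NWS,Chizat} compare $\rho_t$ with the measure proportional to $e^{-\beta U_{r_t}}$. Here that function need not be integrable. We use instead a virial identity in $u$ and the monotonicity of the residual. Convergence with a loss of mass to large particles has a classical precedent in the Becker--D\"oring equations \cite{BCP}.
\end{remark}

Put $\calG(\rho)=\beta^{-1}\int\rho\log\rho+\int q_\ast\dd\rho$. Identity \eqref{eq:pythagoras} becomes
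\begin{equation}\label{eq:split}
\calF(\rho)=D(z^\rho)+\calG(\rho)+\frac\lambda2\int|\theta|^2\dd\rho+\text{constant}.
\end{equation}

\begin{lemma}[Almost stationary sequences]\label{lem:ps}
Suppose that $\sup_n\calF(\rho_n)<\infty$ and $\calI(\rho_n)\to0$. Then $\rho_n\to\rho_\ast$ in $L^1$, $z^{\rho_n}\to z_\ast$, and $\calG(\rho_n)\to\calG(\rho_\ast)$.
\end{lemma}

\begin{proof}
It suffices to prove the claims along a subsequence of any given subsequence. Write $z_n=z^{\rho_n}$ and $r_n=\nabla R(z_n)$. The second moments of $\rho_n$ are bounded by \eqref{eq:moment}.

\emph{Step 1: the limit is a Gibbs measure.} We may assume that $r_n$ converges weakly to some $\bar r$. Then $U_{r_n}\to U_{\bar r}$ locally uniformly. The functions $f_n=(\rho_ne^{\beta U_{r_n}})^{1/2}$ are bounded in $L^2_{\mathrm{loc}}$, and
$|\nabla f_n|^2=\frac14\beta^2|\xi_n|^2\rho_ne^{\beta U_{r_n}}\to0$ in $L^1_{\mathrm{loc}}$. By the Poincar\'e inequality on balls, a subsequence converges in $L^2_{\mathrm{loc}}$ to a constant. By tightness, $\rho_n$ converges in $L^1$ to a probability density $\bar\rho\propto e^{-\beta U_{\bar r}}$, which has finite second moment. Lemma~\ref{lem:gibbs} gives $q_{\bar r}\ge0$ and $\int q_{\bar r}\dd\bar\rho=p/\beta$.

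\emph{Step 2: a virial identity.} Let $\xi_n^u$ be the $u$-component of $\xi_n$. Since $\nabla_u\rho_n=\beta(\xi_n^u-P_{r_n}u)\rho_n$, the function $|u||\nabla_u\rho_n|$ is integrable. Integration by parts gives
$\int u\cdot\xi_n^u\dd\rho_n=2\int q_{r_n}\dd\rho_n-2p/\beta$.
The left side tends to zero by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:virial}
\int q_{r_n}\dd\rho_n\to p/\beta .
\end{equation}

\emph{Step 3: identification of the limit.} By \eqref{eq:virial} and Fatou's lemma for $q_\ast\ge0$,
\[
\limsup_n\inner{r_n-r_\ast}{z_n}=\limsup_n\int(q_{r_n}-q_\ast)\dd\rho_n\le\int(q_{\bar r}-q_\ast)\dd\bar\rho .
\]
Let $\mu_j$ be a minimizing sequence. By Theorem~\ref{thm:static} and Fatou's lemma for $q_{\bar r}\ge0$,
\[
\lim_n\inner{r_n-r_\ast}{z_\ast}=\lim_j\int(q_{\bar r}-q_\ast)\dd\mu_j\ge\int(q_{\bar r}-q_\ast)\dd\rho_\ast .
\]
The function $\beta(q_{\bar r}-q_\ast)$ equals $\log(\rho_\ast/\bar\rho)$ up to a constant. Subtracting the two estimates gives
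\[
\limsup_n\inner{r_n-r_\ast}{z_n-z_\ast}\le-\beta^{-1}\bigl(H(\bar\rho|\rho_\ast)+H(\rho_\ast|\bar\rho)\bigr).
\]
The inner product is at least $c\norm{z_n-z_\ast}^2$. Hence $\bar\rho=\rho_\ast$ and $z_n\to z_\ast$. Then $r_n\to r_\ast$ in norm, and \eqref{eq:virial} gives $\int q_\ast\dd\rho_n\to p/\beta=\int q_\ast\dd\rho_\ast$.

\emph{Step 4: convergence of the entropy.} Let $w=(1+|\omega|^2)^{-3}$. Since $w|\nabla U_{r_n}|^2\le C$, the functions $\sqrt{w\rho_n}$ are bounded in $H^1(\R^{4p})$. By Sobolev's inequality, $\int(w\rho_n)^{1+\varepsilon}\le C$ for some $\varepsilon>0$. Writing $\rho_n=(w^{1+1/\varepsilon}\rho_n)\,w^{-1-1/\varepsilon}$, we obtain
\[
\rho_n(\log_+\rho_n)^2\le C(w\rho_n)^{1+\varepsilon}+C(1+|\omega|^2)\rho_n .
\]
Also $\rho_n(\log_-\rho_n)^2\le|\omega|^2\rho_n+Ce^{-|\omega|/2}$. Thus $\int\rho_n(\log\rho_n)^2\le C$, and so $\int_A\rho_n|\log\rho_n|\le C\rho_n(A)^{1/2}$ for every Borel set $A$. Vitali's theorem now gives $\int\rho_n\log\rho_n\to\int\rho_\ast\log\rho_\ast$.
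\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Let $t_n\to\infty$. By \eqref{eq:dissipation}, there are times $s_n\in[t_n-1,t_n]$ with $\calI(\rho_{s_n})\to0$, and $W_2(\rho_{s_n},\rho_{t_n})\to0$. Second moments are bounded along the trajectory. Lemma~\ref{lem:ps} therefore gives $\rho_{t_n}\to\rho_\ast$ in $W_1$, and we also have $\int|\theta|^2\dd(\rho_{t_n}-\rho_{s_n})\to0$. Since $\calF(\rho_{t_n})\le\calF(\rho_{s_n})$, identity \eqref{eq:split} and the lemma give
\[
\limsup_n\bigl(D(z^{\rho_{t_n}})+\calG(\rho_{t_n})\bigr)\le\calG(\rho_\ast).
\]
The functional $\calG$ is lower semicontinuous under weak convergence with bounded second moments. Hence $D(z^{\rho_{t_n}})\to0$, and strong convexity gives $z^{\rho_{t_n}}\to z_\ast$.
\end{proof}

\begin{corollary}[Consequences of condensation]\label{cor:nostationary}
If $c_\ast=0$, then $\rho_\ast$ is the unique minimizer of $\calF$. If $c_\ast\neq0$, then $\calF$ has no minimizer and there is no stationary measure of finite free energy. In that case no solution from Proposition~\ref{prop:wellposed} has a $W_2$-limit point as $t\to\infty$. Moreover, with $\calF_\infty=\lim_t\calF(\rho_t)$,
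\[
\limsup_{t\to\infty}t^{1+\varepsilon}\bigl(\calF(\rho_t)-\calF_\infty\bigr)=\infty\qquad\text{for every }\varepsilon>0,
\]
and no inequality $\calI(\rho_t)^{1/2}\ge c(\calF(\rho_t)-\calF_\infty)^\vartheta$ with $\vartheta\in[1/2,1)$ holds for all large $t$.
\end{corollary}

\begin{proof}
The claims on minimizers follow from \eqref{eq:pythagoras}. The claim on stationary measures is Lemma~\ref{lem:ps} for a constant sequence. The map $\rho\mapsto z^\rho$ is $W_2$-continuous, so a $W_2$-limit point would force $z_\ast=z^{\rho_\ast}$. If $\calF(\rho_t)-\calF_\infty\le Ct^{-1-\varepsilon}$, then \eqref{eq:dissipation} gives $W_2(\rho_{2^j},\rho_{2^{j+1}})\le C2^{-j\varepsilon/2}$, which produces such a limit point. Finally, the stated gradient inequality and \eqref{eq:dissipation} would imply this decay for some $\varepsilon>0$.
\end{proof}

\section{Condensation of attention heads}

\subsection{A Harnack inequality for softmax attention}

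By Lemma~\ref{lem:gibbs}, the measure $\rho_\ast$ gives large weights $u$ to heads for which $P_\ast(\theta)$ is nearly singular. The next lemma shows that near-singularity at $\theta$ forces near-singularity at a softer head, which pays less weight decay.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let Assumption~\ref{ass:position} hold, and suppose that $P_r(\theta)\succeq0$ for all $\theta$. Then, with $\kappa=L\log L+L^2/4$,
\begin{equation}\label{eq:harnack}
P_r(\theta)\succeq e^{-\kappa(1+\Delta(\theta))}P_r(\theta/\sqrt2)\qquad\text{for all }\theta.
\end{equation}
\end{lemma}

\begin{remark}[Relation to the Gumbel-max identity]
The proof starts from a classical identity \cite{Yellott}: if $g_j$ are independent standard Gumbel variables, then $\arg\max_j(s_j+g_j)$ has law $\softmax(s)$. It represents a soft head as a mixture of hard heads; convex mixtures of heads are also studied in \cite{Hull}. We need more, namely that the mixture for the scores $s$ contains a fixed fraction of the mixture for $s/2$, simultaneously for all inputs.
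\end{remark}

\begin{proof}
For $b\in\R^L$ and $t>0$, the matrix $t(W_QW_K^\top+\sqrt{d_k}\,E^\top\mathbf 1b^\top E)$ produces the scores $t(s_{lj}+b_j)$. Since $d_k\ge d_x$, it is the product of the query and key matrices of some parameter $\theta_{t,b}$. Let $\bar m_l(X;b)=x_J$, where $J$ maximizes $s_{lj}+b_j$ over $j\le l$. When the maximizer is unique, $m_l(X;\theta_{t,b})\to\bar m_l(X;b)$ as $t\to\infty$. For a standard Gumbel vector $g\in\R^L$,
\begin{equation}\label{eq:gumbel}
m(\theta)=\E_g\,\bar m(g),\qquad m(\theta/\sqrt2)=\E_g\,\bar m(2g).
\end{equation}

Let $\sigma$ be the permutation that sorts $g$ decreasingly, and let $\delta_i=g_{\sigma(i)}-g_{\sigma(i+1)}$ for $i<L$. Put $y_j=g_j-\min g$, so that $\sum_jy_j=\sum_ii\delta_i$. Integrating the density $\prod_j\exp(-g_j-e^{-g_j})$ over $\min g$ shows that $(\sigma,\delta)$ has density
\begin{equation}\label{eq:gaps}
\Bigl(\sum_{j=1}^Le^{-y_j}\Bigr)^{-L}\ \prod_{i=1}^{L-1}i\,e^{-i\delta_i}.
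\end{equation}
The first factor lies in $[L^{-L},1]$.

Set $M=1+\Delta(\theta)$. Let $\tau(g)$ be the vector with minimum zero, ordering $\sigma$, and gaps $\min(\delta_i,M)$. Passing from $g$ to $\tau(g)$ either leaves a difference $g_i-g_j$ unchanged, or leaves it of the same sign and of size at least $M$. Score differences are smaller than $M$. Hence every comparison between $s_{li}+g_i$ and $s_{lj}+g_j$ is preserved, and $\bar m(\tau(g))=\bar m(g)$. The same holds for $2g$.

If $\delta$ is exponential with rate $i$, comparison of the densities on $[0,M)$ and of the atoms at $M$ gives
$\calL(\min(2\delta,M))\le e^{iM/2}\calL(\min(\delta,M))$. Together with \eqref{eq:gaps}, this gives
\[
\calL(\tau(2g))\le L^Le^{L^2M/4}\,\calL(\tau(g))\le e^{\kappa M}\calL(\tau(g)).
\]
Put $\varepsilon=e^{-\kappa M}$. Then $\nu=\calL(\tau(g))-\varepsilon\calL(\tau(2g))$ is a nonnegative measure of mass $1-\varepsilon$. For each $X$, it gives no mass to ties. By \eqref{eq:gumbel} and dominated convergence,
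\[
m(\theta)-\varepsilon\,m(\theta/\sqrt2)=\int\bar m(b)\,\nu(\mathrm db)=\lim_{t\to\infty}\int m(\theta_{t,b})\,\nu(\mathrm db).
\]
Since $P_r$ is affine in $m$, we conclude that
$P_r(\theta)-\varepsilon P_r(\theta/\sqrt2)=\lim_t\int P_r(\theta_{t,b})\,\nu(\mathrm db)\succeq0$.
\end{proof}

\subsection{The low-temperature phase}

\begin{theorem}[Condensation]\label{thm:condensation}
Let Assumption~\ref{ass:position} hold. There is a structural constant $C_0$ such that, for $\beta\ge\max(1,C_0/\lambda)$,
\begin{equation}\label{eq:bulk}
\norm{z^{\rho_\ast}-z^{\rho_\ast^\circ}}\le\frac{C_0}{\beta\lambda^2}.
\end{equation}
Moreover, for every fixed $\lambda>0$,
\begin{equation}\label{eq:size}
\liminf_{\beta\to\infty}\norm{c_\ast}\ge\frac{\calE_\lambda^\circ-\calE_\lambda}{\sqrt2}.
\end{equation}
In particular, if $\calE_\lambda<\calE^\circ_\lambda$, then the heads condense for all sufficiently large finite $\beta$.
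\end{theorem}

\begin{remark}[When the hypothesis holds]
Suppose that $\inf_\rho\calE(\rho)<\inf_\rho\calE(\rho^\circ)$, so that attention improves on uniform averaging. Then $\calE_\lambda<\calE_\lambda^\circ$ for all sufficiently small $\lambda$. The theorem needs no genericity assumption and no sparse teacher.
\end{remark}

\begin{proof}
Put $\alpha=\beta\lambda$. For $0\le a\le2$ and almost every $\theta$, define
\[
f_a(\theta)=\bigl(\tr P_\ast(\theta)^{-1}\bigr)^a\bigl(\det P_\ast(\theta)\bigr)^{-d_k/2}.
\]
As a function of $P_\ast(\theta)$, this is decreasing and homogeneous of degree $-(a+p)$. Lemmas~\ref{lem:harnack} and \ref{lem:growth} therefore give a structural constant $C_1\ge1$ with
\[
f_a(\theta)\le C_1e^{C_1|\theta|^2}f_a(\theta/\sqrt2).
\]
Assume that $\alpha\ge8C_1$, and put $C_2=2^pC_1$. For $0<M\le\infty$, the substitution $\theta\mapsto\sqrt2\,\theta$ gives
\begin{equation}\label{eq:scaling}
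\begin{aligned}
\int_{|\theta|\le M}f_a(\theta)e^{-3\alpha|\theta|^2/8}\dd\theta
&\le C_1\int_{|\theta|\le M}f_a(\theta/\sqrt2)e^{-\alpha|\theta|^2/4}\dd\theta\\
&\le C_2\int_{|\theta|\le M}f_a(\theta)e^{-\alpha|\theta|^2/2}\dd\theta .
\end{aligned}
\end{equation}
By Lemma~\ref{lem:gibbs}, the cases $a=0$ and $a=1$ with $M=\infty$ say that
\begin{equation}\label{eq:tails}
\int e^{\alpha|\theta|^2/8}\dd\rho_\ast\le C_2,\qquad
\int e^{\alpha|\theta|^2/8}|u|^2\dd\rho_\ast\le C_2\int|u|^2\dd\rho_\ast .
\end{equation}
Theorem~\ref{thm:static} gives $\beta^{-1}H(\rho_\ast|\gamma)\le\log d_v$. By \eqref{eq:moment} with $\eta=1/2$, we have $\int|\omega|^2\dd\rho_\ast\le C/\lambda$ for $\beta\ge1$, with $C$ structural. Lemma~\ref{lem:growth}, \eqref{eq:tails} and Jensen's inequality now give
\[
\norm{z^{\rho_\ast}-z^{\rho_\ast^\circ}}\le C\int|\theta|^2|u|^2\dd\rho_\ast\le\frac{8C\log C_2}{\alpha}\int|u|^2\dd\rho_\ast\le\frac{C_0}{\beta\lambda^2},
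\]
where we take $C_0\ge8C_1$. This is \eqref{eq:bulk}.

Next use statement 3 of Theorem~\ref{thm:static}, inequality \eqref{eq:moment} with $\eta=1/\beta$, and \eqref{eq:bulk}. As $\beta\to\infty$,
\begin{align*}
\calE_\lambda&\ge R(z_\ast)+\beta^{-1}H(\rho_\ast|\gamma)\\
&\ge\calE(\rho_\ast^\circ)-\sqrt2\norm{c_\ast}+\frac\lambda2\int|u|^2\dd\rho_\ast-o(1)
\ \ge\ \calE^\circ_\lambda-\sqrt2\norm{c_\ast}-o(1).
\end{align*}
This proves \eqref{eq:size}.
\end{proof}

\subsection{Finitely supported data and the high-temperature phase}\label{sec:hard}

In this subsection, Assumption~\ref{ass:position} holds and the data distribution has finite support. This covers any finite training set and any distribution on sequences over a finite vocabulary. The space $\bbH$ is then finite-dimensional.

A \emph{hard pattern} $\pi$ assigns a position $\pi(X,l)\le l$ to each pair $(X,l)$, in such a way that for some $\theta$ all these positions are strict maximizers of the scores. Let $\calH$ be the finite set of hard patterns. Put $m_{\pi,l}(X)=x_{\pi(X,l)}$, and let $P_\pi$ be the matrix $P_\ast$ computed with $m_\pi$ in place of $m(\theta)$. By scaling, there is a ball $B_\pi$ of parameters $\theta$ on which $\pi$ wins with margin at least one. For $t\ge1$ and $\theta\in\sqrt t\,B_\pi$,
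\begin{equation}\label{eq:access}
\norm{m(\theta)-m_\pi}_\infty+|P_\ast(\theta)-P_\pi|\le Ce^{-t},\qquad |\theta|^2\le C_3t,
\end{equation}
where $C_3$ does not depend on $\beta$ or $\lambda$. In particular $P_\pi\succeq0$.

By \eqref{eq:gumbel}, $m(\theta)=\sum_{\pi\in\calH}a_\pi(\theta)m_\pi$ for measurable probability weights $a_\pi(\theta)$. Define the block-diagonal matrices
\[
S(\omega)=\bigoplus_{\pi\in\calH}a_\pi(\theta)\,uu^\top,\qquad \mathbf P=\bigoplus_{\pi\in\calH}P_\pi .
\]
For a block-diagonal matrix $S=\bigoplus S_\pi$, let $\Lambda S=\sum_\pi(S_\pi^{12}\Wout)^\top m_\pi\in\bbH$, where $S_\pi^{12}$ is the upper right $d_x\times d_x$ block of $S_\pi$. Then
\[
\psi(\omega)=\Lambda S(\omega),\qquad \tr S(\omega)=|u|^2,\qquad \tr(\mathbf PS(\omega))=2q_\ast(\omega).
\]

\begin{lemma}[Structure of the condensate]\label{lem:structure}
There is a block-diagonal matrix $S_\ast\succeq0$ with $\mathbf PS_\ast=0$ and $c_\ast=\Lambda S_\ast$.
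\end{lemma}

\begin{proof}
Take a minimizing sequence $\mu_n$ along which the bounded matrices $\int S\dd\mu_n$ converge. Write the limit as $\int S\dd\rho_\ast+S_\ast$. Fatou's lemma gives $S_\ast\succeq0$. Statement 2 of Theorem~\ref{thm:static} gives $\Lambda S_\ast=c_\ast$ and $\tr(\mathbf PS_\ast)=0$. Since both matrices are positive semidefinite, $\mathbf PS_\ast=0$.
\end{proof}

\begin{theorem}[No condensation at high temperature]\label{thm:high}
Let Assumption~\ref{ass:position} hold and let the data be finitely supported. If $\beta\lambda<d_k/C_3$, then $c_\ast=0$.
\end{theorem}

\begin{proof}
Suppose that some $P_\pi$ is singular. By \eqref{eq:access}, $\det P_\ast\le Ce^{-t}$ on $\sqrt t\,B_\pi$. Hence
\[
\int(\det P_\ast)^{-d_k/2}e^{-\beta\lambda|\theta|^2/2}\dd\theta\ge c\,e^{(d_k-\beta\lambda C_3)t/2}\qquad\text{for all }t\ge1.
\]
The right side is unbounded, which contradicts Lemma~\ref{lem:gibbs}. Thus $\mathbf P\succ0$, and Lemma~\ref{lem:structure} gives $S_\ast=0$.
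\end{proof}

\section{Finite-head equilibrium}

\subsection{The large-head limit}

Let $z^N=N^{-1}\sum_{i\le N}\psi(\omega_i)$. In the $N$-head layer, each head follows \eqref{eq:sde} with its own Brownian motion and with $r_t=\nabla R(z^N_t)$. This gradient diffusion does not explode, by Lemma~\ref{lem:growth}. Its law therefore converges as $t\to\infty$ to its invariant measure
\[
\Pi_N\propto e^{-\beta NR(z^N)}\gamma^{\otimes N}.
\]
By the definitions of $D$ and $\rho_\ast$,
\begin{equation}\label{eq:tilt}
\Pi_N=\Xi_N^{-1}e^{-\beta ND(z^N)}\rho_\ast^{\otimes N},\qquad \Xi_N=\int e^{-\beta ND(z^N)}\dd\rho_\ast^{\otimes N}\le1 .
\end{equation}
The next proposition shows that $\Pi_N$ selects the same law and the same predictor as the PDE.

\begin{proposition}[Limit of the finite-head equilibrium]\label{prop:largeN}
Under Assumption~\ref{ass:bounded} alone, $\E_{\Pi_N}D(z^N)\to0$, and the law of one head under $\Pi_N$ converges to $\rho_\ast$ in total variation.
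\end{proposition}

\begin{proof}
Suppose that $\calF(\mu)<\infty$. By \eqref{eq:gibbs-vp}, the law of large numbers in $\bbH$, and \eqref{eq:pythagoras},
\[
-\frac{\log\Xi_N}{\beta N}\le\E_{\mu^{\otimes N}}D(z^N)+\beta^{-1}H(\mu|\rho_\ast)\longrightarrow\calF(\mu)-\calF_\ast .
\]
Hence $\beta N\,\E_{\Pi_N}D(z^N)+H(\Pi_N|\rho_\ast^{\otimes N})=-\log\Xi_N=o(N)$. The claim on the marginal follows from the superadditivity of relative entropy and Pinsker's inequality.
\end{proof}

\subsection{A bounded number of heads carries the condensate}

\begin{theorem}[Condensation onto finitely many heads]\label{thm:finite}
Let Assumption~\ref{ass:position} hold, let the data be finitely supported, and fix $\lambda>0$ and $\beta\ge\max(1,C_0/\lambda)$. There is an integer $k$, independent of $N$, with the following properties. Sample the heads from $\Pi_N$, and let $J$ be the set of the $k$ heads with the largest $|u_i|$. As $N\to\infty$:
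\begin{enumerate}
\item In probability,
\[
\frac1N\sum_{i\in J}\psi(\omega_i)\to c_\ast,\qquad
\frac1N\sum_{i\notin J}\psi(\omega_i)\to z^{\rho_\ast},\qquad
\frac1N\sum_{i\notin J}\psi(0,u_i)\to z^{\rho_\ast^\circ}.
\]
Thus setting $W_Q=W_K=0$ outside $J$ changes the logits by at most $C_0/(\beta\lambda^2)+o_{\Prob}(1)$.
\item If $c_\ast\ne0$, then with probability tending to one, some head in $J$ has $|W_VW_O|\ge cN$.
\item Suppose also that the distinct token vectors occurring in the data are linearly independent. Then with probability tending to one, every head with $|u_i|^2\ge\sqrt N$ satisfies $c\log N\le\Delta(\theta_i)\le C\log N$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison with sparsity at zero temperature]
On finite data, Carath\'eodory's theorem represents any attainable predictor with boundedly many heads. That is an existence statement. Theorem~\ref{thm:finite} describes a typical sample at a fixed positive temperature, where every head receives noise. As for zero-range processes \cite{GSS,AL}, the proof compares the equilibrium with a product measure.
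\end{remark}

The comparison requires a polynomial lower bound on $\Xi_N$. The features may have infinite variance under $\rho_\ast$, so we need a one-sided substitute for the central limit theorem. It is a matrix relative of an inequality of Feige \cite{Feige}.

\begin{lemma}[Staying below the mean]\label{lem:feige}
Let $Z,Z_1,Z_2,\ldots$ be independent, identically distributed, positive semidefinite $n\times n$ matrices with $\E\tr Z<\infty$. There are $c,C>0$ such that, for all large $M$,
\[
\Prob\Bigl(\sum_{i\le M}Z_i\preceq M\,\E Z+C\sqrt M\,I\Bigr)\ge c .
\]
\end{lemma}

\begin{proof}
For $K\succ0$, put $\tau=\tr(K^{-1}Z)$ and $w=(1-8n\tau)_+$. The map $K\mapsto\sqrt MI+M\,\E[(1-w)Z]$ is continuous and preserves the compact convex set $\{\sqrt MI\preceq K\preceq\sqrt MI+M\E Z\}$. Let $K$ be a fixed point, given by Brouwer's theorem. Multiplying the fixed-point equation by $K^{-1}$ and taking the trace gives $M\E[(1-w)\tau]\le n$. Since $1-w=\min(1,8n\tau)$, it follows that
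\[
M\,\E[w\tau^2]\le\tfrac18,\qquad M\,\E(1-w)^2\le8n^2 .
\]
In particular $\E w\ge1-C/\sqrt M\ge1/2$ for large $M$.

Let $\widetilde\Prob$ be the product measure obtained by reweighting each $Z_i$ by $w/\E w$, and let $\Sigma=\sum_{i\le M}Z_i$. Since $|K^{-1/2}ZK^{-1/2}|\le\tau$,
\[
\widetilde\E\,\bigl|K^{-1/2}(\Sigma-\widetilde\E\Sigma)K^{-1/2}\bigr|^2\le M\,\E[w\tau^2]/\E w\le\tfrac14 .
\]
Thus, with $\widetilde\Prob$-probability at least $3/4$,
\[
\Sigma\preceq\widetilde\E\Sigma+K=M\frac{\E[wZ]}{\E w}+M\E[(1-w)Z]+\sqrt MI\preceq M\E Z+C\sqrt MI .
\]
The second moment of $\mathrm d\widetilde\Prob/\mathrm d\Prob$ is $(1+\mathrm{Var}(w)/(\E w)^2)^M\le e^{32n^2}$. By the Cauchy--Schwarz inequality, the event has $\Prob$-probability at least $\frac9{16}e^{-32n^2}$.
\end{proof}

\begin{lemma}[Comparison with independent heads]\label{lem:compare}
Under the hypotheses of Theorem~\ref{thm:finite}, there is a constant $C_4$ such that $\Pi_N\le N^{C_4}\rho_\ast^{\otimes N}$ for all large $N$.
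\end{lemma}

\begin{proof}
By \eqref{eq:tilt}, it suffices to show that $\Xi_N\ge N^{-C_4}$. We use the notation of Section~\ref{sec:hard}, and take expectations under $\rho_\ast$. Let $Q$ be the orthogonal projection onto $\ker\mathbf P$, let $n$ be its rank, and put $Z=QSQ$. Since $I-Q\preceq C\mathbf P$,
\[
|S-Z|^2\le4|(I-Q)S|^2\le4\tr\bigl((I-Q)S\bigr)\tr S\le Cq_\ast|u|^2 .
\]
Given $\theta$, the variable $u$ is Gaussian, so $\E[q_\ast|u|^2]\le C\,\E|u|^2<\infty$. Thus $S-Z$ has finite variance.

Let $M=N-n$. Apply Lemma~\ref{lem:feige} to $Z$ on $\ker\mathbf P$, and apply Chebyshev's inequality to $S-Z$ with a large constant. With probability at least $c$, the first $M$ heads satisfy both
\[
\sum_{i\le M}Z_i\preceq M\E Z+C\sqrt M\,Q,\qquad
\Bigl|\sum_{i\le M}(S_i-Z_i)-M\E(S-Z)\Bigr|\le C\sqrt M .
\]
Fix such a configuration and set
\[
T=NS_\ast+M\E Z+C\sqrt M\,Q-\sum_{i\le M}Z_i .
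\]
This matrix is block-diagonal and positive semidefinite, its range lies in $\ker\mathbf P$, and its trace is $O(N)$. We can therefore write $T=\sum_{j=1}^nT_j$, where $T_j$ equals $v_jv_j^\top$ in one block $\pi_j$ and zero elsewhere, with $P_{\pi_j}v_j=0$ and $|v_j|^2\le CN$.

For each $j\le n$, restrict head $M+j$ to the set
\[
A_j=\bigl\{(\theta,u):\ \theta\in\sqrt{\log N}\,B_{\pi_j},\ \ |u-(v_j,0,\ldots,0)|\le1\bigr\}.
\]
By \eqref{eq:access} with $t=\log N$, on $A_j$ we have
\[
\norm{\psi(\omega)-\Lambda T_j}\le C\sqrt N,\qquad q_\ast(\omega)\le C,\qquad U_\ast(\omega)\le C\log N .
\]
The volume of $A_j$ is bounded below, so $\rho_\ast(A_j)\ge N^{-C}$. When the last $n$ heads lie in these sets,
\[
Nz^N=\Lambda\Bigl(\sum_{i\le M}S_i+T\Bigr)+O(\sqrt N)=N\Lambda(S_\ast+\E S)+O(\sqrt N)=Nz_\ast+O(\sqrt N).
\]
Hence $ND(z^N)\le\frac N4\norm{z^N-z_\ast}^2\le C$. Fubini's theorem gives $\Xi_N\ge cN^{-Cn}$.
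\end{proof}

\begin{lemma}[A higher moment]\label{lem:higher}
Under the hypotheses of Theorem~\ref{thm:finite}, $\int|u|^{2a}\dd\rho_\ast<\infty$ for some $a>1$.
\end{lemma}

\begin{proof}
Let $V_a(M)=\int_{|\theta|\le M}f_ae^{-\alpha|\theta|^2/2}\dd\theta$, in the notation of \eqref{eq:scaling}. By Lemma~\ref{lem:gibbs}, $V_1(\infty)<\infty$, and we must show that $V_a(\infty)<\infty$ for some $a>1$. Choose $M_0$ with $e^{\alpha M_0^2/8}=2C_2$.

For finitely supported data, $P_\ast$ is real analytic. We have $f_a=h_1^ah_2^{-a-d_k/2}$, where $h_1=\tr\operatorname{adj}P_\ast$ and $h_2=\det P_\ast$ are analytic and not identically zero. We use Hironaka's resolution theorem in the form stated in \cite{Atiyah}. Near each point there is a proper analytic change of variables, invertible off the zero set of $h_1h_2$, after which $h_1$ and $h_2$ are locally monomials times nonvanishing functions. The same may be assumed of its Jacobian. Local integrability of $f_a$ is then equivalent to finitely many strict inequalities that are affine in $a$. They hold at $a=1$. By compactness, $V_a(M_0)<\infty$ for some $a\in(1,2]$.

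The bound $f_a(\theta)\le C_1e^{C_1|\theta|^2}f_a(\theta/\sqrt2)$ then shows that $V_a(M)<\infty$ for every finite $M$. For $M\ge M_0$, inequality \eqref{eq:scaling} gives $2C_2(V_a(M)-V_a(M_0))\le C_2V_a(M)$. Thus $V_a(M)\le2V_a(M_0)$ for all $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Lemma~\ref{lem:compare}, we may discard any event of $\rho_\ast^{\otimes N}$-probability $o(N^{-C_4})$. Take $a$ from Lemma~\ref{lem:higher}, and put $\eta=(a-1)/(a+1)$. Call a head \emph{large} if $|u|^2>N^{1-\eta}$. By Markov's inequality, a head drawn from $\rho_\ast$ is large with probability at most $CN^{-1-\eta}$. Among $N$ independent heads, more than $k$ are large with probability at most $(CN^{-\eta})^{k+1}$. Choose $k$ with $\eta k\ge C_4$. Then, with $\Pi_N$-probability tending to one, all large heads belong to $J$.

Let $\varphi$ be a real function with $|\varphi(\omega)|\le C|u|^2$, and let $\varphi_N$ equal $\varphi$ on heads that are not large and zero on large heads. Then
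\[
|\varphi_N|\le CN^{1-\eta},\qquad\int\varphi_N^2\dd\rho_\ast\le CN^{1-\eta},\qquad\int\varphi_N\dd\rho_\ast\to\int\varphi\dd\rho_\ast .
\]
For each $\varepsilon>0$ and all large $N$, Bernstein's inequality gives
\[
\rho_\ast^{\otimes N}\Bigl(\Bigl|\frac1N\sum_i\varphi_N(\omega_i)-\int\varphi\dd\rho_\ast\Bigr|>\varepsilon\Bigr)\le2e^{-c_\varepsilon N^\eta}.
\]
The heads in $J$ that are not large contribute at most $CkN^{-\eta}$ to this average. Hence $N^{-1}\sum_{i\notin J}\varphi(\omega_i)\to\int\varphi\dd\rho_\ast$ in $\Pi_N$-probability. Applying this to the coordinates of $\psi(\omega)$ and $\psi(0,u)$ gives the last two limits in statement 1.

The function $D$ is strictly convex on the finite-dimensional space $\bbH$, with minimum zero at $z_\ast$. Proposition~\ref{prop:largeN} therefore gives $z^N\to z_\ast$ in probability, and the first limit follows by subtraction. Statement 2 follows from this limit, because $\norm{\psi(\omega)}\le C|W_VW_O|$ and $J$ has $k$ elements.

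For statement 3, we first show that $P_\ast(0)\succ0$. By linear independence and $d_k\ge d_x$, every array of scores indexed by pairs of token vectors is realized by some $\theta$. Choose these scores to be independent standard Gaussians. The tokens of one sequence are distinct, so all visible positions are equally likely to win. Also, every hard pattern has positive probability. Hence $m(0)$ is a convex combination of all the $m_\pi$ with positive weights. This gives $P_\ast(0)\succeq c\sum_\pi P_\pi\succeq cP_\ast(\theta)$ for every $\theta$, and $P_\ast(\theta)\succ0$ for almost every $\theta$.

By Lemma~\ref{lem:growth}, $P_\ast(\theta')\succeq cI$ when $\Delta(\theta')$ is small enough. Each application of \eqref{eq:harnack} halves $\Delta$. After at most $C(1+\Delta(\theta))$ applications, we obtain $P_\ast(\theta)\succeq ce^{-C\Delta(\theta)}I$, and so
\[
q_\ast(\omega)\ge ce^{-C\Delta(\theta)}|u|^2 .
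\]
By Lemma~\ref{lem:gibbs} and \eqref{eq:tails}, both $q_\ast$ and $|\theta|^2$ have exponential tails under $\rho_\ast$. Lemma~\ref{lem:compare} then gives $\max_i(q_\ast(\omega_i)+|\theta_i|^2)\le C\log N$ with probability tending to one. On this event $\Delta(\theta_i)\le C\log N$ for every head. If $|u_i|^2\ge\sqrt N$, the last display gives $\Delta(\theta_i)\ge c\log N$.
\end{proof}

\section{Discussion of the condensed phase}

\paragraph{Why heads condense.}
A head pays weight decay on $(W_Q,W_K)$ once, however large its output is. It is therefore cheaper to let a few heads with large values do the attending. Entropy opposes this, and one might expect it to spread the work over a small but positive fraction of the heads. Under Assumption~\ref{ass:position}, the Harnack inequality excludes this at low temperature. Whenever the Gibbs measure amplifies an attention pattern, it also amplifies its softer versions, and those dominate.

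\paragraph{What the law of a head misses.}
In the condensed phase, noisy training has a unique long-time predictor, but the limiting law of the heads does not produce it. The state of the limit is the pair $(\rho_\ast,c_\ast)$. An analysis of \eqref{eq:pde} that assumes $W_2$-precompactness, a minimizer of the free energy, or a uniform log-Sobolev inequality cannot apply in this phase.

\paragraph{Open questions.}
We have not shown that a single critical temperature separates the two phases, and we have not determined the smallest $k$ in Theorem~\ref{thm:finite}. That theorem concerns equilibrium and gives no bound on the time a finite layer needs to reach it. Theorem~\ref{thm:convergence} holds for every head dimension, but our proof of condensation uses $d_k\ge d_x$ in order to add a positional term to the score matrix.

\end{document}
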